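# On Reproducibility of Non-convex Federated Learning: Exponential Lower Bounds, Stability and Near-Optimality of FedMSPP

Claude

*Autonomous unpublished manuscript*

## Abstract

A local proximal step of FedProx, or of its minibatch version FedMSPP, is uniformly stable, so it changes little when the local data are redrawn. We ask whether a complete training run can have this property on non-convex problems. For convex losses, polynomially many samples are known to suffice in any dimension. We prove that for smooth non-convex losses the cost is exponential, whatever the algorithm.

Consider $L$-smooth losses in $\mathbb R^p$ with initial gap $\Delta$ and Lipschitz constant $\sqrt{L\Delta}$, and require a squared gradient norm of at most $\epsilon$. The number of samples needed for two runs on independent data to return nearby solutions is
$$\exp\big(\Theta(\min\{L\Delta/\epsilon,\ \ln p\})\big)\qquad\text{for } p\ge L\Delta/\epsilon .$$
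With fewer samples, two successful runs end at distance $\Omega(\Delta/\sqrt\epsilon)$, which is the scale of the whole search region. The lower bound allows unlimited computation and communication, identical devices, and a random seed shared by the two runs. The upper bound is attained by FedMSPP with optional rounding, even for heterogeneous and non-smooth weakly convex problems. It follows that no algorithm can remove the exponential factor from dimension-free $\mathcal O(1/n)$ argument stability bounds in non-convex optimization.

**Key words.** Federated learning, FedProx, Uniform stability, Reproducibility, Non-convex optimization, Lower bounds

## 1 Introduction

In federated learning (FL), $M$ devices cooperate to minimize the population risk
$$\bar R(w)=\frac1M\sum_{m=1}^M \mathbb E_{Z\sim\mathcal D^{(m)}}\big[\ell^{(m)}(w;Z)\big],\qquad w\in\mathbb R^p. \tag{1.1}$$
Device $m$ holds $N$ independent samples from $\mathcal D^{(m)}$. We write $S$ for the collection of all $n=MN$ samples. Training starts at $w_0=0$, and we assume $\bar R(0)-\inf\bar R\le\Delta$. For non-convex losses the goal is an *$\epsilon$-stationary* point, meaning $\|\nabla\bar R(w)\|^2\le\epsilon$.

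Convergence theory tells us how quickly such a point is found. It does not tell us whether retraining on fresh data gives a similar model. This paper determines the cost of that additional requirement.

### 1.1 Review of FedMSPP and Its Stability

FedProx (Li et al., 2020) averages local proximal steps. Its minibatch version FedMSPP (Yuan and Li, 2022) performs, under full participation,
$$w_t=\frac1M\sum_{m=1}^M\arg\min_w\Big\{R^{(m)}_t(w)+\frac1{2\eta}\|w-w_{t-1}\|^2\Big\}, \tag{1.2}$$
where $R_t^{(m)}$ is the average loss on $b$ fresh samples of device $m$.

Yuan and Li analyze (1.2) in two steps. First, for $G$-Lipschitz losses and small $\eta$, replacing one sample moves a local solution by $\mathcal O(\eta G/b)$. Second, the Efron–Stein inequality turns this stability into a variance bound. Both steps concern a single round. The corresponding quantities for a whole run are as follows.

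**Definition 1 (Stability and deviation).** An algorithm is a measurable map $A(S,\omega)\in\mathbb R^p$, where the seed $\omega$ is independent of the data. Define
$$\gamma(A)^2=\sup_{S\doteq S'}\mathbb E_\omega\|A(S,\omega)-A(S',\omega)\|^2,\qquad \operatorname{Dev}(A)=\mathbb E\|A(S,\omega)-A(S',\omega)\|^2 .$$
In the first expression, $S\doteq S'$ ranges over datasets that differ in one sample. In the second, $S$ and $S'$ are independent datasets from the same distributions.

For deterministic algorithms, $\gamma(A)$ is the usual uniform argument stability. The deviation measures reproducibility in the spirit of Ahn et al. (2022). The Efron–Stein inequality gives $\operatorname{Dev}(A)\le n\gamma(A)^2$.

**Open issues and motivation.**

- **Stability of the whole run.** Composing the one-round bounds introduces a factor $\exp(\mathcal O(L\Delta/\epsilon))$, as it does for gradient methods (Hardt et al., 2016). *Can a better algorithm avoid this factor?*
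- **Reproducibility without convexity.** Convex problems admit small deviation at a polynomial, dimension-free cost. *Is the same true for non-convex stationarity?* Multiple minima do not by themselves rule this out. A shared seed can break ties, and a saddle point between two minima is a valid answer.
- **The role of dimension.** Shared random rounding gives reproducibility at a cost polynomial in $p$. *Can that cost be reduced to a power of $\ln p$?*

### 1.2 Our Contributions

We answer all three questions in the negative. Let
$$\Gamma=\min\Big\{\frac{L\Delta}{\epsilon},\ \frac{G^2}{\epsilon},\ \ln p\Big\}. \tag{1.3}$$

**Main results for arbitrary algorithms.** Theorem 1 shows that any algorithm that finds $\epsilon$-stationary points with probability $3/4$ has, on some instance,
$$\operatorname{Dev}(A)\gtrsim\frac{\Delta^2}{\epsilon}\min\Big\{1,\frac{e^{c\Gamma}}{n}\Big\}.$$
Lower bounds on uniform stability and on the required gradient precision follow.

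**Main results for FedMSPP.** Theorem 2 shows that, for $\nu$-weakly convex losses and in any dimension,
$$\operatorname{Dev}(\text{FedMSPP})\lesssim\frac{G^2}{\epsilon}\cdot\frac{\Delta^2}{\epsilon}\min\Big\{1,\frac{e^{C\nu\Delta/\epsilon}}{n}\Big\}.$$
Smooth losses correspond to $\nu=L$. With rounding, a number of samples polynomial in $p$ and $1/\epsilon$ also suffices.

**Comparison with prior results.** Table 1 lists the closest results. To our knowledge, no earlier lower bound excludes a dimension-free polynomial guarantee for non-convex reproducibility.

| Work | Problem | Algorithms covered | Conclusion |
|---|---|---|---|
| Ahn et al. (2022) | convex | first-order methods | tight polynomial deviation bounds |
| Hardt et al. (2016), Nikolakakis et al. (2023) | non-convex | SGD, GD | stability upper bounds, exponential in the sum of step sizes |
| Charles and Papailiopoulos (2018) | non-convex | GD | an unstable example |
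| Hopkins et al. (2024) | mean estimation | all | dimension-dependent cost of *identical* outputs |
| Theorem 1 | smooth, non-convex | all | $e^{\Omega(\Gamma)}$ samples for merely *nearby* outputs |
| Theorem 2 | weakly convex | FedMSPP | exponent of the same order when $G^2\asymp L\Delta$ |

*Table 1: Results on stability and reproducibility.*

**Paper organization.** Section 2 states the lower bounds and Section 3 the upper bounds. Section 4 discusses further literature, and Section 5 concludes. Complete proofs are in the appendices.

## 2 Lower Bounds for Arbitrary Algorithms

**Notations.** Norms are Euclidean unless indicated otherwise. A function is $L$-smooth if its gradient is $L$-Lipschitz. It is $\nu$-weakly convex if adding $\frac\nu2\|\cdot\|^2$ makes it convex. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. By *two runs* we mean $w=A(S,\omega)$ and $w'=A(S',\omega)$, with independent datasets and a common seed.

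### 2.1 Results for Reproducibility

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds whenever $\Gamma\ge C$. There exist a non-negative, $G$-Lipschitz, $L$-smooth loss $\ell$ on $\mathbb R^p$ with $\ell(0;z)\le\Delta$ for all $z$, and a family of distributions $\{\mathcal D_\theta\}$, with the properties below. Every device uses $\ell$ and the same $\mathcal D_\theta$. The sample size $n$ and the algorithm $A$ are arbitrary.*

*(a) For some $\theta$, the two runs satisfy*
$$\mathbb P\Big(w,w'\text{ are both $\epsilon$-stationary and }\|w-w'\|\le\frac{c\Delta}{\sqrt\epsilon}\Big)\le2\exp\Big(-\frac{e^{c\Gamma}}{n}\Big).$$

*(b) If $A$ returns an $\epsilon$-stationary point with probability at least $3/4$ for every $\theta$, then for some $\theta$,*
$$\operatorname{Dev}(A)\ge\frac{c\Delta^2}{\epsilon}\min\Big\{1,\frac{e^{c\Gamma}}{n}\Big\}.$$

*Proof.* The full proof is in Appendix B. It has three ingredients.

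1. The variable has $K\asymp\Gamma$ blocks, and each block is pulled toward the tensor square of the preceding one. The data confine the blocks to convex sets in which all inner products are non-negative. Later blocks therefore cannot cancel the pull on an earlier one, and *every* approximate stationary point has a large last block.
2. Each squaring roughly squares the overlap between solutions for distant parameters $\theta$, so the final overlap is $\exp(-\Omega(2^K))$. Repeated resampling of the data reaches a distant parameter in $\mathcal O(K^2n)$ steps. A spectral inequality then shows that, when $2^K\gg K^2n$, one resampling already destroys the overlap.
3. The tensor spaces have doubly exponential dimension. However, the logarithm of the number of generators of the convex sets grows by only a constant factor per block. This lets us compress the construction to dimension $e^{\mathcal O(K)}$. ∎

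**Remark 1.** By Ekeland's variational principle, there is always an $\epsilon$-stationary point within distance $\Delta/\sqrt\epsilon$ of the initial point. So for $n\ll e^{c\Gamma}$, two successful runs are separated by a constant fraction of the diameter of the region that has to be searched.

**Remark 2.** The algorithm may know $\ell$ and the family $\{\mathcal D_\theta\}$, and it may pool and reuse all raw samples. The family does not depend on $n$. The data-dependent part of the loss is convex, and all non-convexity comes from one known regularizer.

### 2.2 Results for Uniform Stability and Inexact Oracles

**Corollary 1.** *Every algorithm as in Theorem 1(b) satisfies*
$$\gamma(A)\gtrsim\frac{\Delta}{\sqrt\epsilon}\min\Big\{\frac1{\sqrt n},\ \frac{e^{c\Gamma/2}}{n}\Big\}.$$

*Proof.* Combine Theorem 1(b) with $\operatorname{Dev}(A)\le n\gamma(A)^2$ (Lemma 1). ∎

**Remark 3.** Both branches occur. The $1/n$ branch is attained in Theorem 2. The $1/\sqrt n$ branch is attained, up to factors polynomial in $1/\epsilon$, by running SGD on a small random subsample, since a given sample is then rarely used (cf. Lei, 2023). When $G^2\ge L\Delta$, any dimension-free bound of order $1/n$ must carry a factor exponential in $L\Delta/\epsilon$.

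**Corollary 2.** *Let $\Gamma\ge C$. Consider a randomized method that makes at most $T$ queries to an oracle returning $\nabla\bar R$ with error at most $\delta\le G$. Suppose $TG/\delta\le e^{c\Gamma/2}/40$. Then there are an objective from Theorem 1 and two admissible oracles for which the following event has probability at most $1/50$ over the common seed: both outputs are $\epsilon$-stationary and lie within $c\Delta/\sqrt\epsilon$ of each other.*

*Proof.* See Appendix B.5. ∎

Thus, in high dimension and with $G^2\ge L\Delta$, a reproducible method with polynomially many queries needs $\Omega(L\Delta/\epsilon)$ bits of gradient precision.

## 3 Reproducibility of FedMSPP

### 3.1 Results for Smooth and Non-smooth Problems

Assume that all losses are $G$-Lipschitz and $\nu$-weakly convex. We measure stationarity through the Moreau envelope
$$\Phi(w)=\min_u\big\{\bar R(u)+\nu\|u-w\|^2\big\}.$$
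For $\epsilon\le\min\{G^2,\nu\Delta\}$, set
$$\eta=\frac{\epsilon}{100\nu G^2},\qquad T=\Big\lceil\frac{40\Delta}{\eta\epsilon}\Big\rceil,\qquad b=\lfloor N/T\rfloor .$$
The algorithm runs (1.2) and returns $w_{t^*}$, where the seed selects $t^*$ uniformly from $\{0,\dots,T-1\}$.

In the *rounded* version, the server moves each aggregate to the nearest point of the lattice $h(\mathbb Z^p+u_t)$. Here $h=\eta G/\sqrt p$, and the seed supplies independent uniform shifts $u_t\in[0,1]^p$.

**Theorem 2.** *Suppose $N\ge T$. The local distributions may be arbitrary.*

*(a) Both versions satisfy $\mathbb E\|\nabla\Phi(w_{t^*})\|^2\le\epsilon/9$. If the losses are $L$-smooth and $\nu=L$, the output is $\epsilon$-stationary with probability at least $3/4$.*

*(b) Without rounding,*
$$\gamma(A)\lesssim\frac{G\Delta}{\epsilon}\cdot\frac{e^{82\nu\Delta/\epsilon}}{n},\qquad \operatorname{Dev}(A)\lesssim\frac{G^2\Delta^2}{\epsilon^2}\min\Big\{1,\frac{e^{164\nu\Delta/\epsilon}}{n}\Big\}.$$

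*(c) With rounding, the two runs satisfy $\mathbb P(w\ne w')\le6pT^{3/2}/\sqrt n$.*

*Proof.* See Appendix C. The argument combines known tools: the envelope analysis of Davis and Drusvyatskiy (2019) and Yuan and Li (2022), the stability recursion of Hardt et al. (2016), and the shared rounding of Impagliazzo et al. (2022). ∎

### 3.2 The Sample Complexity of Reproducibility

Consider all instances of (1.1) with $G$-Lipschitz, $L$-smooth losses and initial gap at most $\Delta$. Let $n^\star$ be the smallest total sample size at which some algorithm achieves the following on every instance: with probability at least $1/4$, its two runs are both $\epsilon$-stationary and within distance $c\Delta/\sqrt\epsilon$.

**Corollary 3.** *Let $G^2=L\Delta$ and $M\le L\Delta/\epsilon\le p$, with $L\Delta/\epsilon$ larger than an absolute constant. Then*
$$\ln n^\star=\Theta\big(\min\{L\Delta/\epsilon,\ \ln p\}\big).$$

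*Proof.* Theorem 1(a) gives $n^\star\ge e^{c\Gamma}/\ln8$.

For the upper bound, $T=\mathcal O((L\Delta/\epsilon)^2)$, and both runs of FedMSPP are $\epsilon$-stationary with probability at least $1/2$. It remains to make the probability that they are far apart at most $1/4$. By Theorem 2(b) and Markov's inequality, $n=e^{\mathcal O(L\Delta/\epsilon)}$ suffices. By Theorem 2(c), so does $n=p^{\mathcal O(1)}$. ∎

**Remark 4.** For $L$-smooth risks and $\nu=L$, we have $\|\nabla\bar R\|\le\frac32\|\nabla\Phi\|$ (Appendix C). Hence Theorem 1 also applies to envelope stationarity, with $\nu$ in place of $L$. The lower bound uses smooth losses on identical devices, while the upper bound allows non-smooth losses on heterogeneous devices. Neither local dissimilarity nor non-smoothness changes the order of the exponent.

## 4 Additional Related Work

**Reproducibility.** Ahn et al. (2022) introduced deviation bounds for convex optimization with inexact oracles, and Zhang et al. (2023) studied their compatibility with fast convergence. Replicability (Impagliazzo et al., 2022) asks for identical outputs under a shared seed. It has a dimension-dependent cost even for mean estimation (Hopkins et al., 2024), whereas nearby outputs for mean estimation have no such cost. Informally, our construction uses non-convexity to make nearby outputs as hard to obtain as identical ones.

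**Algorithmic stability.** Uniform stability goes back to Bousquet and Elisseeff (2002). For non-smooth convex losses, Bassily et al. (2020) proved tight bounds for gradient methods, and Amir et al. (2021) proved polynomial lower bounds for full-batch first-order methods. Lei (2023) connected stability to generalization in gradients and in Moreau envelopes. Our lower bound concerns the set of stationary points itself, so it needs no oracle restriction.

**Proof techniques.** Chains that force a large gradient at the first incomplete block are familiar from Carmon et al. (2020). We also use Maurey's sampling argument (Pisier, 1981), the Johnson–Lindenstrauss lemma, and the Markov type inequality for Hilbert space (Ball, 1992). Lemma 4 adapts the idea of extending a smooth function through a convex envelope of paraboloids (Azagra et al., 2018). High-dimensional product spaces embed well into Hilbert space, but not with disjoint supports for distant points (Nowak, 2007), and our construction exploits a quantitative form of this gap.

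## 5 Conclusion

The stability of a single proximal step cannot be extended to a whole non-convex training run at a dimension-free polynomial cost, by FedProx or by any other method. When $G^2=L\Delta$, the sample complexity of reproducibility is determined up to a constant in the exponent, and FedMSPP with optional rounding attains it.

Our constants are not optimized, and we do not determine the exact power of $p$. The upper and lower exponents differ when $G^2\ll L\Delta$. Finally, we measure distances between parameters, and the cost of reproducing predictions alone remains open.

## A Preliminaries

The first three lemmas are standard.

**Lemma 1 (Efron–Stein).** *Let $S$ have $n$ independent entries and let $S'$ be an independent copy. Let $S^{(i)}$ be $S$ with its $i$-th entry taken from $S'$. Every square-integrable Euclidean-valued function $W$ satisfies*
$$\mathbb E\|W(S)-W(S')\|^2\le\sum_{i=1}^n\mathbb E\|W(S)-W(S^{(i)})\|^2.$$

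The integrability assumption can be dropped by projecting $W$ onto large balls and applying Fatou's lemma.

**Lemma 2 (Maurey).** *Let $X$ be the mean of a finitely supported random vector of norm at most $\rho$. Then some average of $k$ points of the support, with repetitions allowed, is within $\rho/\sqrt k$ of $X$.*

**Lemma 3 (Johnson–Lindenstrauss).** *Let $\rho\ge1$ and $\zeta\in(0,1)$. For any $s$ vectors of norm at most $\rho$, some linear map into dimension $\mathcal O(\rho^4\zeta^{-2}\ln(2s))$ changes their inner products and squared norms by at most $\zeta$.*

The next two lemmas are proved in Appendix D.

**Lemma 4 (Smooth compression).** *Let $\mathcal P$ be a finite non-empty set of unit vectors in a Euclidean space $\mathcal H$. Let $\rho,\alpha\ge1$ and $\mathcal B=\rho\operatorname{conv}(\mathcal P\cup\{0\})$. Consider at most $K$ functions $f$ on $\mathcal H$, each $\alpha$-Lipschitz, $\alpha$-smooth and bounded by $\alpha$.*

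*Then there are a linear map $\Pi:\mathcal H\to\mathbb R^q$, with $q\le C_{\alpha,\rho}\ln(2K|\mathcal P|)$, and for each $f$ a function $\tilde f$ on $\mathbb R^q$, such that for all $X,X'\in\mathcal B$,*
$$|\langle\Pi X,\Pi X'\rangle-\langle X,X'\rangle|\le0.01, \tag{A.1}$$
$$|\langle\nabla\tilde f(\Pi X),\Pi(X'-X)\rangle-\langle\nabla f(X),X'-X\rangle|\le0.01. \tag{A.2}$$
*Each $\tilde f$ is bounded, Lipschitz and smooth, with constants depending only on $\alpha$ and $\rho$.*

Given a joint law of $(\theta,S)$, define its *resampling chain* as follows. Draw $(\theta_0,S_0)$ from this law. For $j\ge0$, draw $\theta_{j+1}$ from the posterior given $S_j$, and then draw $S_{j+1}$ given $\theta_{j+1}$. Each pair $(\theta_j,S_j)$ has the original law. Moreover, $S_0$ and $S_1$ are independent datasets given $\theta_1$.

**Lemma 5 (Resampling).** *Let $U$ and $W$ be bounded Euclidean-valued functions of $S$, with $\|U\|\le1$. For $1\le j\le J$,*
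$$\mathbb E\langle U(S_0),U(S_j)\rangle\le\big(\mathbb E\langle U(S_0),U(S_J)\rangle\big)^{j/J},$$
$$\mathbb E\|W(S_0)-W(S_j)\|^2\le j\,\mathbb E\|W(S_0)-W(S_1)\|^2.$$

## B Proofs for Section 2

We work in normalized units until Section B.4. Fix a sufficiently large integer $K$ and a real number $Q\ge K$. Put
$$d=2^K,\qquad\beta=\frac1{50K},\qquad B=30,\qquad k=2B^2=1800.$$

### B.1 The Hard Instance

**Distributions.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. On $\mathbb T^d$, let $|\theta-\theta'|_\infty$ be the largest coordinatewise circular distance. We also use the Euclidean metric
$$D(\theta,\theta')=\Big(\frac1d\sum_{l=1}^d|e^{\mathrm i\theta(l)}-e^{\mathrm i\theta'(l)}|^2\Big)^{1/2}\le|\theta-\theta'|_\infty .$$
A sample from $\mathcal D_\theta$ is $z=\theta+\xi$. The coordinates of $\xi$ are independent, with density
$$g(x)=\beta^{-1}\cos^2\big(\pi x/(2\beta)\big)\quad\text{on }[-\beta,\beta].$$
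In particular, $|z-\theta|_\infty\le\beta$.

**Generators.** Let $V\subset\mathbb T^d$ be the uniform grid with $\lceil\pi/\beta\rceil$ points per coordinate. Write $[z]$ for a nearest grid point to $z$, so that $|[z]-z|_\infty\le\beta$. The Gaussian kernel is positive semidefinite. Hence there are unit vectors $\psi(v)$, $v\in V$, in a Euclidean space $\mathcal H_1$ with
$$\langle\psi(v),\psi(v')\rangle=\exp\big(-64D(v,v')^2\big).$$
Set $\mathcal H_{t+1}=\mathcal H_t\otimes\mathcal H_t$. For $r\ge\beta$, define
$$\mathcal P_1(\theta,r)=\{\psi(v):v\in V,\ |v-\theta|_\infty\le r\},$$
$$\mathcal P_{t+1}(\theta,r)=\Big\{Y\otimes Y:\ Y=\frac{P_1+\dots+P_k}{\|P_1+\dots+P_k\|},\ P_1,\dots,P_k\in\mathcal P_t(\theta,r)\Big\},$$
$$\mathcal K_t(\theta,r)=B\operatorname{conv}\big(\mathcal P_t(\theta,r)\cup\{0\}\big).$$
Write $\mathcal P_t$ for the generator set with $r=\infty$. Induction on $t$ gives three properties.

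- **(P1)** The elements of $\mathcal P_t$ are unit vectors with non-negative inner products. In particular, a sum of $k$ of them has norm at least $\sqrt k$.
- **(P2)** If $|\theta-\theta'|_\infty\le\beta$, then $\mathcal K_t(\theta,r)\subseteq\mathcal K_t(\theta',r+\beta)$.
- **(P3)** $\ln|\mathcal P_t|\le k^{t-1}\ln|V|$.

**Lemma 6 (Distant parameters).** *If $D(\theta,\theta')\ge0.7$, then $\langle Z,Z'\rangle\le2^{-d/2}$ for all $Z\in\mathcal K_K(\theta,0.1)$ and $Z'\in\mathcal K_K(\theta',0.1)$.*

*Proof.* Let $e_t$ be the largest inner product between an element of $\mathcal P_t(\theta,0.1)$ and an element of $\mathcal P_t(\theta',0.1)$. The underlying grid points are at $D$-distance at least $1/2$. Thus $k^2e_1\le k^2e^{-16}\le1/2$.

By (P1), the normalized sums satisfy $0\le\langle Y,Y'\rangle\le ke_t$. Hence $k^2e_{t+1}\le(k^2e_t)^2$, and so $e_K\le k^{-2}2^{-d/2}$. Finally, $\langle Z,Z'\rangle\le B^2e_K$. ∎

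**Links.** Fix a $C^2$ function $\chi$ on $[0,\infty)$ with $\chi(r)=r$ on $[0,1]$, $0\le\chi'\le1$, and $\chi$ constant on $[2,\infty)$. Let $\sigma(X)=\chi(\|X\|)X/\|X\|$, with $\sigma(0)=0$. This map is the identity on the unit ball, and $1\le\|\sigma(X)\|\le2$ outside it. Its first two derivatives are bounded independently of the dimension.

On $\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_K$, with components $X^{(t)}$, define
$$c_t(X)=\big\langle\sigma(X^{(t)}),\ \sigma(X^{(t-1)})\otimes\sigma(X^{(t-1)})\big\rangle,\qquad 2\le t\le K.$$
These functions are bounded, Lipschitz and smooth with absolute constants. Apply Lemma 4 with $\mathcal P=\bigcup_t\mathcal P_t$ and $\rho=2B$. This gives a map $\Pi$ and functions $\tilde c_t$ on $\mathbb R^q$. By (P3), $q=e^{\mathcal O(K)}$.

**Loss.** Let $H(r)=r^2/2$ for $0\le r\le2$ and $H(r)=2r-2$ for $r\ge2$. For an absolute constant $\kappa\ge1$, chosen in Lemma 7, put
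$$h_t(x;z)=\kappa H\big(\operatorname{dist}(x,\Pi\mathcal K_t(z,2t\beta))\big).$$
This is $\kappa$ times the Moreau envelope of twice the distance to a convex set. It is therefore convex, $2\kappa$-Lipschitz and $\kappa$-smooth.

Let $Q_t=\max\{1,2^{t-K}Q\}$. Then
$$Q_K=Q,\qquad a_t:=Q_{t+1}/Q_t\in[1,2],\qquad\sum_tQ_t\le3Q.$$
Write the optimization variable as $w=(Q_1x_1,\dots,Q_Kx_K)$ with $x_t\in\mathbb R^q$, and define
$$\ell(w;z)=C'Q+\sum_{t=1}^KQ_th_t(x_t;z)-Q_1\langle\Pi\psi([z]),x_1\rangle-\sum_{t=2}^KQ_t\tilde c_t(x_{t-1}+x_t). \tag{B.1}$$

By (A.1), $\|\Pi\psi([z])\|\le2$ and $\Pi\mathcal K_1(z,2\beta)$ lies in the ball of radius $31$. Since $H(r)\ge2r-2$, we get $h_1(x;z)-\langle\Pi\psi([z]),x\rangle\ge-64$. The links are bounded, so an absolute constant $C'$ makes $\ell$ non-negative.

The gradient of $\ell$ in the $t$-th block of $w$ is a bounded Lipschitz function of $(x_{t-1},x_t,x_{t+1})$, with absolute constants. All $Q_t$ are at least $1$. Hence, for an absolute constant $C_0$,
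$$\ell\text{ is $C_0$-smooth and $C_0\sqrt K$-Lipschitz},\qquad\ell(0;z)\le C_0Q,\qquad Kq\le e^{C_0K}. \tag{B.2}$$
Let $R_\theta(w)=\mathbb E_{z\sim\mathcal D_\theta}\ell(w;z)$.

### B.2 Structure of the Stationary Points

**Lemma 7.** *For a sufficiently large absolute constant $\kappa$, the following holds. If $\|\nabla R_\theta(w)\|\le0.01$, then there is $Z\in\mathcal K_K(\theta,(2K+1)\beta)$ with $\|Z\|\ge1$ and $\|x_K-\Pi Z\|\le0.1$.*

*Proof.* Let $\mathcal K_t^\pm=\mathcal K_t(\theta,(2t\pm1)\beta)$ and $\bar h_t=\mathbb E_zh_t(\cdot\,;z)$. By (P2), the convex non-negative function $\bar h_t$ satisfies
$$\bar h_t=0\ \text{ on }\Pi\mathcal K_t^-,\qquad\bar h_t(x)\ge\kappa H\big(\operatorname{dist}(x,\Pi\mathcal K_t^+)\big). \tag{B.3}$$
The $t$-th block of $\nabla R_\theta(w)$ equals $\nabla\bar h_t(x_t)-F_t$, where
$$F_t=\nabla\tilde c_t(x_{t-1}+x_t)+a_t\nabla\tilde c_{t+1}(x_t+x_{t+1}).$$
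For $t=1$, the first term is replaced by $\Pi\bar\psi$, where $\bar\psi=\mathbb E_z\psi([z])$. For $t=K$, the second term is absent. The absolute constants $C_1$ and $C_2$ below do not depend on $\kappa$.

*Step 1: every block is close to its convex set.* The vectors $F_t$ are bounded, so $\|\nabla\bar h_t(x_t)\|\le C_1$. Let $r_t=\operatorname{dist}(x_t,\Pi\mathcal K_t^+)$. By (B.3), convexity and $\bar h_t(0)=0$,
$$\kappa H(r_t)\le\bar h_t(x_t)\le\langle\nabla\bar h_t(x_t),x_t\rangle\le C_1(31+r_t).$$
The ratio $H(r)/(31+r)$ is positive and increasing for $r>0$. So for any prescribed $\tau\in(0,0.1]$, a large enough $\kappa$ forces $r_t\le\tau$ for all $t$. Choose $Z_t\in\mathcal K_t^+$ with $\|x_t-\Pi Z_t\|\le\tau$.

It remains to show that $\|Z_t\|\ge1$ for every $t$. Suppose not, and let $t$ be the first index with $\|Z_t\|<1$.

*Step 2: a generator is aligned with the pull on block $t$.* Let $E=\bar\psi$ if $t=1$, and $E=\sigma(Z_{t-1})\otimes\sigma(Z_{t-1})$ otherwise. Then $\|E\|\le4$. We claim that
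$$\langle E,P\rangle\ge1/2\quad\text{for some }P\in\mathcal P_t(\theta,(2t-1)\beta). \tag{B.4}$$

For $t=1$, take $P=\psi([\theta])$. Since $|[z]-[\theta]|_\infty\le3\beta$, we have $\langle E,P\rangle\ge e^{-576\beta^2}\ge1/2$.

For $t>1$, we have $\|Z_{t-1}\|\ge1$. So $Z_{t-1}$ is a positive multiple of some $X\in\operatorname{conv}\mathcal P_{t-1}(\theta,(2t-1)\beta)$ with $\|X\|\ge1/B$. By Lemma 2, some average of $k$ of these generators is within $1/\sqrt k\le\|X\|/\sqrt2$ of $X$. Its normalization $Y$ makes an angle of at most $\pi/4$ with $Z_{t-1}$. Then $P=Y\otimes Y$ satisfies $\langle E,P\rangle=\langle\sigma(Z_{t-1}),Y\rangle^2\ge1/2$.

*Step 3: moving toward $BP$ increases the links.* Since $\|Z_t\|<1$, the map $\sigma$ is the identity near $Z_t$. The derivative of the incoming link in the direction $BP-Z_t$ is
$$\langle E,BP-Z_t\rangle\ge B/2-4=11.$$
If $t<K$, the derivative of $c_{t+1}$ at $Z_t+Z_{t+1}$ in this direction is
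$$B\langle\sigma(Z_{t+1}),P\otimes Z_t+Z_t\otimes P\rangle-2\langle\sigma(Z_{t+1}),Z_t\otimes Z_t\rangle .$$
The vector $\sigma(Z_{t+1})$ is a non-negative combination of tensors $Y'\otimes Y'$, where each $Y'$ is a non-negative combination of elements of $\mathcal P_t$. By (P1), $\langle Y',P\rangle\langle Y',Z_t\rangle\ge0$. So the first term is non-negative, and the whole expression is at least $-4$. Since $a_t\le2$, the weighted sum of the two derivatives is at least $11-8=3$.

*Step 4: contradiction.* The points at which we took these derivatives lie in $\mathcal B$, and they stay in $\mathcal B$ when $Z_t$ is replaced by $BP$. By (A.1) and (A.2), passing to the compressed links changes the weighted sum by at most $0.04$. Replacing each $\Pi Z_s$ by $x_s$ changes it by at most $C_2\tau$. Take $\tau=\min\{0.1,1/C_2\}$, which fixes $\kappa$. Then
$$\langle F_t,B\Pi P-x_t\rangle\ge3-0.04-1>1.$$
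On the other hand, $BP\in\mathcal K_t^-$. So (B.3) and convexity give $\langle\nabla\bar h_t(x_t),B\Pi P-x_t\rangle\le0$. Since $\|B\Pi P-x_t\|<100$, it follows that $\|\nabla\bar h_t(x_t)-F_t\|>0.01$. This contradicts the hypothesis. ∎

### B.3 Resampling the Data

Give $\theta$ the uniform prior on $\mathbb T^d$, and let $S$ consist of $n$ samples from $\mathcal D_\theta$. Consider the resampling chain $(\theta_j,S_j)$, and put
$$J=\frac{100n}{\beta^2}=250000K^2n,\qquad n_0=\frac{2^K}{10^7K^2}.$$
We take $K$ large enough that $n_0\ge e^{K/2}$.

**Lemma 8.** $\mathbb P\big(D(\theta_0,\theta_J)<0.7\big)\le e^{-d/32}$.

*Proof.* The prior and the noise are product measures, and the model is translation invariant. So the coordinates of $(\theta_j)$ are independent random walks on $\mathbb T$. For one coordinate $\vartheta$, conditional independence given $S_0$ yields
$$\lambda:=\mathbb Ee^{\mathrm i(\vartheta_1-\vartheta_0)}=\mathbb E\big|\mathbb E[e^{\mathrm i\vartheta}\mid S]\big|^2 .$$
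Thus $\lambda\in[0,1]$, and $1-\lambda$ is the Bayes squared error for estimating $e^{\mathrm i\vartheta}$.

We bound this error from below by a two-point argument. Let $s=\beta/(\pi\sqrt n)$. Let $f_0$ and $f_1$ be the densities of the $n$ observations of this coordinate under $\vartheta$ and $\vartheta+s$. We have $\|(\sqrt g)'\|_{L^2}=\pi/(2\beta)$. Subadditivity of the squared Hellinger distance gives
$$\mathrm{TV}(f_0,f_1)\le\|\sqrt{f_0}-\sqrt{f_1}\|_{L^2}\le\sqrt n\,\frac{\pi s}{2\beta}=\frac12 .$$
For any estimator, the average of its squared errors under $\vartheta$ and $\vartheta+s$ is therefore at least
$$\frac14|e^{\mathrm is}-1|^2\int\min\{f_0,f_1\}\ge\frac{s^2}{10}\ge\frac1J .$$
Averaging over the uniform $\vartheta$ gives $1-\lambda\ge1/J$. Hence $\mathbb E\cos(\vartheta_J-\vartheta_0)=\lambda^J\le1/2$.

By Hoeffding's inequality, the average of these cosines over the $d$ coordinates exceeds $3/4$ with probability at most $e^{-d/32}$. Outside this event, $D(\theta_0,\theta_J)^2\ge1/2>0.7^2$. ∎

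Fix an algorithm and a value of its seed. Let $x(S)$ be the normalized last block $x_K$ of its output, and let $z_1$ be the first sample of $S$. Call $S$ *good* if there is a vector $Z$ with
$$Z\in\mathcal K_K(z_1,(2K+2)\beta),\qquad\|Z\|\ge1,\qquad\|x(S)-\Pi Z\|\le0.1 .$$
This definition does not involve $\theta$. By Lemma 7 and (P2), $S$ is good whenever it is drawn from $\mathcal D_\theta$ and the output satisfies $\|\nabla R_\theta\|\le0.01$.

**Lemma 9.** *For $1\le j\le J$,*
$$\mathbb P\big(S_0\text{ and }S_j\text{ are good, and }\|x(S_0)-x(S_j)\|\le1/2\big)\le2e^{-jn_0/n}.$$

*Proof.* For good $S$, choose a witness $Z(S)$ and set $U(S)=Z(S)/\|Z(S)\|$. The choice can be made measurably, since $\mathcal K_K(z_1,(2K+2)\beta)$ ranges over finitely many compact sets. For all other $S$, set $U(S)=0$. By (P1), inner products between values of $U$ are non-negative.

Since $(2K+3)\beta\le0.1$, property (P2) gives $Z(S_j)\in\mathcal K_K(\theta_j,0.1)$ whenever $S_j$ is good. By Lemmas 6 and 8,
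$$\mathbb E\langle U(S_0),U(S_J)\rangle\le2^{-d/2}+e^{-d/32}\le e^{-d/40}.$$
Lemma 5 then gives
$$\mathbb E\langle U(S_0),U(S_j)\rangle\le e^{-dj/(40J)}=e^{-jn_0/n}.$$
By Markov's inequality, this inner product exceeds $1/2$ with probability at most $2e^{-jn_0/n}$.

Now suppose that both datasets are good, with witnesses $Z$ and $Z'$, and that the inner product is at most $1/2$. Then
$$\|Z-Z'\|^2\ge\|Z\|^2+\|Z'\|^2-\|Z\|\|Z'\|\ge1.$$
By (A.1), $\|x(S_0)-x(S_j)\|\ge\sqrt{0.96}-0.2>1/2$. ∎

### B.4 Proof of Theorem 1

**Scaling.** Put $a=100\sqrt\epsilon$, and replace the loss (B.1) by
$$\frac{C_0a^2}{L}\,\ell\Big(\frac{Lw}{C_0a};z\Big).$$
Choose $Q=L\Delta/(C_0a)^2$ and $K=\lfloor c_1\Gamma\rfloor$. Here the absolute constant $c_1$ is small enough that
$$K\le Q,\qquad K\le G^2/(C_0a)^2,\qquad e^{C_0K}\le p.$$
The condition $\Gamma\ge C$ makes $K$ sufficiently large. Add unused coordinates to reach dimension $p$.

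By (B.2), the new loss is non-negative, $L$-smooth and $G$-Lipschitz, and its value at the origin is at most $\Delta$. Gradients are multiplied by $a$, so $\epsilon$-stationarity corresponds to a normalized gradient norm of at most $0.01$.

A distance $r$ between normalized last blocks implies a distance between the outputs of at least
$$rQ\,\frac{C_0a}{L}=\frac{r\Delta}{100C_0\sqrt\epsilon}. \tag{B.5}$$
Finally, $n_0\ge e^{c\Gamma}$ for a small enough $c$.

**Part (a).** The datasets $S_0$ and $S_1$ are independent given $\theta_1$, and $\theta_1$ is uniform. Apply Lemma 9 with $j=1$, integrate over the seed, and use (B.5). This proves the claimed bound on average over $\theta$, and hence for some $\theta$.

**Part (b).** Take $j=\lceil3n/n_0\rceil$, which is at most $J$. Including the randomness of the seed, each of $S_0$ and $S_j$ is good with probability at least $3/4$. By Lemma 9, with probability at least $1/2-2e^{-3}\ge0.4$, both are good and $\|x(S_0)-x(S_j)\|>1/2$.

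Let $W(S)$ be the projection of $x(S)$ onto the ball of radius $32$. It equals $x(S)$ for good $S$. Hence $\mathbb E\|W(S_0)-W(S_j)\|^2\ge0.1$. Projection is non-expansive, so applying Lemma 5 for each seed gives
$$\mathbb E\|x(S_0)-x(S_1)\|^2\ge\frac{0.1}{j}\ge\frac1{40}\min\Big\{1,\frac{n_0}{n}\Big\}.$$
The left side is an average over $\theta_1$. Together with (B.5), this proves the bound for some $\theta$. ∎

### B.5 Proof of Corollary 2

Answer each query by averaging $b=\lceil200TG^2/\delta^2\rceil$ fresh sample gradients. This defines an algorithm with $n=Tb\le e^{c\Gamma}/6$ samples. By Theorem 1(a), for some $\theta$ its two runs are both $\epsilon$-stationary and close with probability at most $2e^{-6}$.

Now replace every answer whose error exceeds $\delta$ by the exact gradient. This gives two admissible random oracles. By Chebyshev's inequality, a replacement occurs in either run with probability at most $2TG^2/(b\delta^2)\le0.01$.

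The event in the corollary therefore has probability at most $2e^{-6}+0.01<1/50$. Fixing suitable values of the two datasets gives the required oracles. ∎

## C Proofs for Section 3

We prove Theorem 2. The parameter choices give
$$\eta\nu\le1/2,\qquad\eta T\le41\Delta/\epsilon,\qquad Mb\ge n/(2T).$$

**Part (a).** Condition on the past. Write $w=w_{t-1}$, and let $\bar w$ attain the minimum defining $\Phi(w)$. Then $\nabla\Phi(w)=2\nu(w-\bar w)$. The objective defining $\Phi(w)$ is $\nu$-strongly convex, so
$$\bar R(w)-\bar R(\bar w)\ge\tfrac32\nu\|w-\bar w\|^2. \tag{C.1}$$
Let $w^+$ be the local solution for a minibatch risk $f$. Its objective is $(1/\eta-\nu)$-strongly convex, and $f$ is $G$-Lipschitz. Hence
$$\begin{aligned}(1-\eta\nu)\|w^+-\bar w\|^2&\le\|w-\bar w\|^2+2\eta\big(f(\bar w)-f(w^+)\big)-\|w^+-w\|^2\\&\le\|w-\bar w\|^2+2\eta\big(f(\bar w)-f(w)\big)+\eta^2G^2 .\end{aligned}$$

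Average over the devices, apply Jensen's inequality, take expectations over the fresh samples, and use (C.1). Rounding adds an independent centered error with second moment $ph^2/12=\eta^2G^2/12$. Since $(1-3\eta\nu)/(1-\eta\nu)\le1-2\eta\nu$, both versions satisfy
$$\mathbb E\|w_t-\bar w\|^2\le(1-2\eta\nu)\|w-\bar w\|^2+\tfrac{25}{12}\eta^2G^2 .$$
Because $\Phi(w_t)\le\bar R(\bar w)+\nu\|w_t-\bar w\|^2$, it follows that
$$\mathbb E\Phi(w_t)\le\Phi(w)-\tfrac\eta2\|\nabla\Phi(w)\|^2+\tfrac{25}{12}\nu\eta^2G^2 .$$
Summing over $t$ and using $\Phi(0)-\inf\Phi\le\Delta$ gives
$$\mathbb E\|\nabla\Phi(w_{t^*})\|^2\le\frac{2\Delta}{\eta T}+\frac{25}6\eta\nu G^2\le\frac\epsilon{20}+\frac\epsilon{24}\le\frac\epsilon9 .$$

In the smooth case, $\nabla\Phi(w)=\nabla\bar R(\bar w)$ and $\|w-\bar w\|=\|\nabla\Phi(w)\|/(2L)$. Thus $\|\nabla\bar R(w)\|\le\frac32\|\nabla\Phi(w)\|$. Markov's inequality gives the probability bound.

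**Part (b).** We use two consequences of strong convexity. The local proximal map is Lipschitz in $w_{t-1}$ with constant $(1-\eta\nu)^{-1}\le e^{2\eta\nu}$. Also, replacing one sample changes a minibatch risk by a $(2G/b)$-Lipschitz function, which moves the local solution by at most
$$\frac{2G/b}{1/\eta-\nu}\le\frac{4\eta G}{b}.$$
Each sample is used in at most one round, on one device. Hence
$$\gamma(A)\le\frac{4\eta G}{Mb}\,e^{2\nu\eta T}\le\frac{8\eta TG}{n}\,e^{82\nu\Delta/\epsilon}.$$
Lemma 1 gives $\operatorname{Dev}(A)\le n\gamma(A)^2$. In addition, each round moves the model by at most $\eta G$, so $\operatorname{Dev}(A)\le(2\eta TG)^2$. Substituting $\eta T\le41\Delta/\epsilon$ proves both claims.

**Part (c).** Condition on the two runs agreeing through round $t-1$. Let $v$ and $v'$ be their next aggregates before rounding. Apply Lemma 1 to the $Mb$ samples of round $t$ to get
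$$\mathbb E\|v-v'\|^2\le\frac{16\eta^2G^2}{Mb}.$$
Over the common lattice shift, $v$ and $v'$ round to different points with probability at most $\|v-v'\|_1/h\le\sqrt p\,\|v-v'\|/h$. So the runs first differ in round $t$ with probability at most $4p/\sqrt{Mb}$. A union bound over the $T$ rounds gives $4pT/\sqrt{Mb}\le6pT^{3/2}/\sqrt n$. ∎

## D Proofs of Preliminary Lemmas

### D.1 Proof of Lemma 4

Let $\zeta\in(0,0.01]$ be chosen below. By Lemma 2, $\mathcal B$ contains a $\sqrt\zeta$-net $\{X_i\}$ of size at most $(|\mathcal P|+1)^{\lceil\rho^2/\zeta\rceil}$.

Fix one of the functions $f$. Then $\varphi=f+\frac\alpha2\|\cdot\|^2$ is convex and $2\alpha$-smooth. Write its upper quadratic model at $X_i$ as
$$\varphi(X_i)+\langle\nabla\varphi(X_i),X-X_i\rangle+\alpha\|X-X_i\|^2=b_i+\alpha\|X-W_i\|^2 ,$$
where $W_i=X_i/2-\nabla f(X_i)/(2\alpha)$ has norm at most $\rho$. This model lies between $\varphi(X)$ and $\varphi(X)+\alpha\|X-X_i\|^2$.

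For a probability vector $\mu$, let $W_\mu=\sum_i\mu_iW_i$. By convexity,
$$\varphi(X)\le\sum_i\mu_i\varphi(W_i+X-W_\mu)\le\sum_i\mu_ib_i+\alpha\|X-W_\mu\|^2 .$$
For $X\in\mathcal B$, taking $\mu$ to be the point mass at a nearest net point gives a matching upper bound. Therefore
$$\varphi(X)\le\min_\mu\Big\{\sum_i\mu_ib_i+\alpha\|X-W_\mu\|^2\Big\}\le\varphi(X)+\alpha\zeta. \tag{D.1}$$

Apply Lemma 3, with accuracy $\zeta$, to the set consisting of $\rho\mathcal P$, the origin, and the points $W_i$ of all the functions. By bilinearity, the resulting map $\Pi$ preserves inner products up to $\zeta$ on the convex hull of this set. This proves (A.1). Define
$$\tilde\varphi(x)=\min_\mu\Big\{\sum_i\mu_ib_i+\alpha\|x-\Pi W_\mu\|^2\Big\},\qquad\hat f(x)=\tilde\varphi(x)-\frac\alpha2\|x\|^2 .$$
The function $\tilde\varphi$ is a Moreau envelope of a closed convex function. It is therefore $2\alpha$-smooth, with gradient $2\alpha(x-\Pi W_\mu)$ at a minimizing $\mu$. Hence $\hat f$ is $3\alpha$-smooth and $\|\nabla\hat f(0)\|\le2\alpha(\rho+1)$.

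Squared distances in the convex hull change by at most $4\zeta$ under $\Pi$. So (D.1) gives
$$|\hat f(\Pi X)-f(X)|\le6\alpha\zeta\qquad\text{for }X\in\mathcal B.$$
In particular, $|\hat f(0)|\le2\alpha$.

For $X,X'\in\mathcal B$ and $s\in[0,1]$, let $e(s)$ be the value of $\hat f\circ\Pi-f$ at $X+s(X'-X)$. Then $|e|\le6\alpha\zeta$, and $e'$ is Lipschitz with a constant $C''$ depending only on $\alpha$ and $\rho$. Taylor's formula at $s=\sqrt\zeta$ gives
$$|e'(0)|\le(12\alpha+C''/2)\sqrt\zeta .$$
Choosing $\zeta$ small in terms of $\alpha$ and $\rho$ proves (A.2) for $\hat f$. With this choice, Lemma 3 gives the stated bound on $q$.

Finally, multiply $\hat f$ by a fixed smooth radial cutoff that equals $1$ for $\|x\|\le\rho+2$ and $0$ for $\|x\|\ge\rho+3$. The product $\tilde f$ agrees with $\hat f$ near $\Pi\mathcal B$. It is bounded, Lipschitz and smooth, with constants depending only on $\alpha$ and $\rho$. ∎

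### D.2 Proof of Lemma 5

Let $\mathsf E$ be the contraction $U\mapsto\mathbb E[U(S)\mid\theta]$ between the two $L^2$ spaces. The transition operator of the chain $(S_j)$ is $\mathsf E^*\mathsf E$, which is self-adjoint with spectrum in $[0,1]$. By the spectral theorem, there is a measure $\mu_U$ on $[0,1]$, of total mass $\mathbb E\|U\|^2$, such that
$$\mathbb E\langle U(S_0),U(S_j)\rangle=\int x^j\,d\mu_U(x).$$
This mass is at most $1$, so the first claim follows from Hölder's inequality. For the second claim,
$$\mathbb E\|W(S_0)-W(S_j)\|^2=2\int(1-x^j)\,d\mu_W(x),$$
and $1-x^j\le j(1-x)$ on $[0,1]$. ∎
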